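\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb E}
\def\P{\mathbb P}
\def\X{\mathcal X}
\def\HH{\mathcal H}
\def\EI{\mathrm{EI}}

\title{A direct approach to the convergence of model-aggregated Bayesian optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization (BO) can be scaled to large problems by aggregating Gaussian process models fitted to embedded subsets of the data. The main theorem of \citet{mambo} states that the value returned by one such algorithm, MamBO, converges to the global minimum. We show that this statement is false under its printed assumptions, so it has no proof at its stated strength. We then give short proofs of its full conclusion, almost sure convergence, under either of two additional sets of hypotheses. For an objective drawn from the prior, it suffices that the unreduced model is used infinitely often, however rarely. The proof takes one expectation and applies Fatou's lemma. For a fixed objective, every iteration may use an aggregated model, provided that the subsets have comparable sizes, the submodels can represent the objective, and the replication counts grow linearly. This growth exponent is sharp. Neither proof needs the design points to be dense, and both allow arbitrary aggregation weights and data-dependent replication.
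\end{abstract}

\section{Introduction}
Many tasks in simulation and machine learning require the minimization of a function that can be evaluated only at high cost and with noise. Formally, the problem is
\begin{equation}\label{problem}
\min_{x\in\X}f(x),\qquad y(x)=f(x)+\xi(x),
\end{equation}
where $\X\subset\mathbb R^d$ is an infinite compact set, $y(x)$ is the observed output, and $\xi(x)$ is centered Gaussian noise with variance $\sigma_\xi^2(x)$. Bayesian optimization (BO) fits a Gaussian process (GP) to the outputs and selects the next input by a criterion such as expected improvement (EI) \citep{jones}.

The MamBO algorithm of \citet{mambo} adapts this scheme to high dimensions and large samples. It splits the data into subsets, fits a GP to a low-dimensional embedding of each subset, and maximizes EI under a weighted sum of these GPs. This study concerns its convergence.

\subsection{Motivation}
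Theorem 2 of \citet{mambo} asserts that, under Assumptions \ref{a1}--\ref{a4} below, the lowest sample mean found by MamBO converges to the minimum $f(x^*)$. Their proof bounds the predictor, argues that EI is small near every design point, deduces that the design is dense, and finally controls the sample means. Continuity of $f$ is added in the last step.

The second step contains an error. Their Appendix B bounds EI by $a\Phi(a/s)+s\phi(a/s)$, where $\Phi$ and $\phi$ are the standard normal distribution and density, $a>0$ is a constant, and $s\to0$ near a design point. This bound is said to tend to $0$, but its limit is $a$. As we show in Section \ref{illustration}, both the density claim and the theorem can fail. We therefore look for hypotheses under which the conclusion is true, and for a proof that does without density.

\subsection{Related Work}
Convergence proofs for EI follow two main routes. The first shows that the design is dense. \citet{locatelli} did this for the Wiener process, and \citet{vazquez} for kernels with the no-empty-ball property. \citet{mambo} follow this route, with a replication condition from \citet{pedrielli}. Its limits were shown by \citet{yarotsky}: with the squared exponential kernel, noiseless EI can miss the minimum of a smooth function. His example already contradicts the printed theorem in the degenerate case of one model, no embedding and no noise.

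The second route compares EI with the improvement actually obtained. \citet{bull} used it for noiseless objectives in the reproducing kernel Hilbert space (RKHS) of the prior. \citet{bect} proved consistency of noiseless EI for sample paths of any continuous GP, using supermartingales and the convergence of conditional Gaussian measures. These two works are the closest to ours. Theorem \ref{thm:random} uses the idea of \citet{bect} that the expected gains at the selected points must vanish, but it needs no limit of the posterior. Theorem \ref{thm:fixed} follows Bull's strategy, and inequality \eqref{sandwich} is a variant of his two-sided bound on EI.

For noisy outputs, \citet{incumbent} bound the regret of EI on GP sample paths for several choices of the incumbent value. \citet{principled} treat RKHS objectives with unknown heteroscedastic noise, using posterior quantiles in place of the lowest sample mean. Both obtain rates, which we do not, and both concern a single GP fitted to all the data.

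\subsection{Illustration and Contributions}\label{illustration}
The following examples satisfy all the assumptions of the printed theorem, for any allocation rule that it permits. They use one fact, proved in Lemma \ref{lem:means}: the returned value converges to $\inf_j f(x_j)$, where $x_1,x_2,\dots$ are the design points.

\begin{example}\label{ex:box}
Let $\X=[-1,1]^d$ and $f(x)=\|x\|^2$. At each iteration use any linear embeddings, for instance fresh Gaussian matrices, whose target dimensions sum to less than $d$. They have a common nonzero null vector, and EI is constant in that direction. A selected point with $\|x\|<1/2$ can therefore be replaced by an unsampled point with the same EI and $1/2\le\|x\|\le1$. Break ties in this way, and take initial points of norm at least $1/2$. The returned value then has limit at least $1/4$, whereas $f(x^*)=0$.
\end{example}

A better rule for ties does not save the theorem.

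\begin{example}\label{ex:ties}
Let $\X=[0,1]^2\cup(\{1\}\times[1,2])$, $f(u,v)=-v$ and $\sigma_\xi^2(u,v)=1-u$. Use one submodel, with the embedding $(u,v)\mapsto u$ and the squared exponential kernel. Start from $(1,0)$ and any points with $u<1$. The output at $(1,0)$ is exact, so EI is zero on the whole line $u=1$. For $u<1$ the posterior variance is positive, and so is EI. The maximum of EI is attained at unsampled points because each vertical section of $\X$ is infinite, and every maximizer has $u<1$. The returned value thus has limit at least $-1$, whereas $f(x^*)=-2$.
\end{example}

In both examples the design avoids the same region for every objective. Hence they also fail with positive probability when $f$ is drawn from a squared exponential GP on $\X$, whose law has full support in $C(\X)$.

Some addition to the printed assumptions is therefore unavoidable. Beyond these examples, we make three contributions.
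\begin{enumerate}
\item For an objective drawn from the prior, which is the modeling premise of \citet{mambo}, we prove convergence when the unreduced model is used infinitely often. The original replication condition suffices, and the other iterations are unrestricted (Theorem \ref{thm:random}).
\item For a fixed objective, we bound the error of the aggregated predictor (Theorem \ref{thm:bound}). We deduce convergence without using the unreduced model, when the submodels can represent the objective and replication is linear (Theorem \ref{thm:fixed}).
\item We show that no smaller power can replace linear replication in that result (Proposition \ref{prop:sharp}).
\end{enumerate}

Section \ref{background} fixes the notation and Section \ref{algorithm} describes the algorithm. Section \ref{analysis} states the convergence results, and Section \ref{conclusion} concludes. Complete proofs are in the appendix.

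\section{Background}\label{background}
\subsection{Stochastic GP Model}
We index iterations by the number $n$ of design points. The $r$th replicate at $x_j$ is $f(x_j)+\sigma_\xi(x_j)Z_{jr}$, where the $Z_{jr}$ are independent standard normal variables, independent of $f$. Let $\bar Z_j(r)$ be the average of $Z_{j1},\dots,Z_{jr}$. If $x_j$ has received $M_n(x_j)$ replicates, its sample mean is
\[
\bar y_n(x_j)=f(x_j)+\sigma_\xi(x_j)e_{nj},\qquad e_{nj}=\bar Z_j(M_n(x_j)).
\]
The averages $\bar Z_j(r)$ form a reversed martingale, so Doob's $L^2$ inequality gives
\begin{equation}\label{doob}
\E\sup_{r\ge s}\bar Z_j(r)^2\le 4/s\qquad(s\ge1).
\end{equation}

Consider a GP prior with mean $\nu$, covariance $K$ and RKHS $\HH$. A linear trend with Gaussian coefficients can be included in $\nu$ and $K$. When the model is fitted to the points $\{x_j:j\in S\}$ with noise variances $v_j$, its variance and mean at $x$ are
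\begin{align}
C(x,x)&=\min_{\lambda}\Big\{\Big\|K(x,\cdot)-\sum_{j\in S}\lambda_jK(x_j,\cdot)\Big\|_{\HH}^2+\sum_{j\in S}\lambda_j^2v_j\Big\},\label{var}\\
m(x)&=\nu(x)+\sum_{j\in S}\lambda_j\big(\bar y_n(x_j)-\nu(x_j)\big),\label{mean}
\end{align}
where $\lambda$ in \eqref{mean} is a minimizer in \eqref{var}. Solving this quadratic problem gives the usual matrix formulas.

There are two natural choices of $v_j$. The \emph{unscaled} model has $v_j=\sigma_\xi^2(x_j)$, as in the definition in Section 2.1 of \citet{mambo}. The \emph{scaled} model has $v_j=\sigma_\xi^2(x_j)/M_n(x_j)$, as is customary in stochastic kriging \citep{ankenman}. Examples \ref{ex:box} and \ref{ex:ties} apply to both, and we prove a convergence theorem for each.

\subsection{Bayesian Optimization (BO)}
The value returned at iteration $n$ is $T_n=\min_{j\le n}\bar y_n(x_j)$. For a surrogate with mean $\mu_n$ and covariance $k_n$, the acquisition function is
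\begin{equation}\label{ei}
\EI_n(x)=\E_G\Big(T_n-\mu_n(x)-\sqrt{k_n(x,x)}\,G\Big)^+,
\end{equation}
where $\E_G$ averages over a standard normal variable $G$ only. The next design point is an unsampled point satisfying
\begin{equation}\label{search}
\EI_n(x)\le \EI_n(x_{n+1})+\eta_n\qquad\text{for all }x\in\X\setminus\{x_1,\dots,x_n\}.
\end{equation}
\citet{mambo} take $\eta_n=0$, as do our counterexamples. Since the maximum need not be attained, our convergence theorems allow any deterministic tolerances $\eta_n\ge0$ that tend to zero.

\section{The MamBO Algorithm}\label{algorithm}
\subsection{Bayesian Aggregated Model}
In each dimension up to $d$, fix a prior with continuous mean $\nu$ and continuous covariance $K$. At iteration $n$, partition $\{1,\dots,n\}$ into subsets $S_1,\dots,S_m$ of sizes $n_1,\dots,n_m$, and choose linear embeddings $\Pi_i:\mathbb R^d\to\mathbb R^{d_i}$. Viewed on $\X$, submodel $i$ has prior mean $\nu_i(x)=\nu(\Pi_ix)$ and covariance $K_i(x,x')=K(\Pi_ix,\Pi_ix')$, with RKHS $\HH_i$. Fitting it to $S_i$ gives $m_i$ and $C_i$. The aggregated surrogate is defined by
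\[
\mu_n=\sum_{i=1}^m w_im_i,\qquad k_n=\sum_{i=1}^m w_i^2C_i,\qquad w_i\ge0,\quad\sum_{i=1}^m w_i=1.
\]
All of these choices may change with $n$. MamBO uses Bayes weights, but our results hold for any weights. We call the choice $m=1$, $\Pi_1=I$ the \emph{unreduced model}.

The squared weights in $k_n$ allow the errors of the submodels to be combined by the Cauchy--Schwarz inequality. For $m=1$ the resulting bound is standard; see \citet{kanagawa}.

\begin{theorem}\label{thm:bound}
In the unscaled model, suppose that $f-\nu_i\in\HH_i$ for every $i$. Then for all $x\in\X$,
\[
|\mu_n(x)-f(x)|\le B_n\sqrt{k_n(x,x)},\qquad\text{where}\quad B_n^2=\sum_{i=1}^m\|f-\nu_i\|_{\HH_i}^2+\sum_{j=1}^n e_{nj}^2 .
\]
\end{theorem}

\subsection{Search and Allocation}
Starting from a finite initial design, MamBO repeats three steps.
\begin{enumerate}
\item Build the aggregated surrogate $(\mu_n,k_n)$.
\item Choose $x_{n+1}$ according to \eqref{search} and evaluate it.
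\item Allocate finitely many further replicates to the sampled points.
\end{enumerate}
Every decision is a measurable function of the earlier outputs and of the algorithm's own random numbers, which are independent of $f$ and the noise. The allocation may depend on the data, subject to the following condition of \citet{mambo}.

\begin{assumption}\label{a1}
We have $\sigma_0^2:=\sup_{x\in\X}\sigma_\xi^2(x)<\infty$. Moreover, $M_n(x_j)\ge s_n$ for $j\le n$, where $s_n$ is a deterministic nondecreasing sequence tending to infinity with $\sum_n ne^{-as_n}<\infty$ for every $a>0$.
\end{assumption}

\section{Convergence Analysis of MamBO}\label{analysis}
The printed theorem has three further assumptions. The last two are already built into Sections \ref{background} and \ref{algorithm}.

\begin{assumption}\label{a2}
We have $\sup_{x\in\X}|f(x)|<\infty$.
\end{assumption}
\begin{assumption}\label{a3}
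The parameters of the priors are given, not estimated.
\end{assumption}
\begin{assumption}\label{a4}
The algorithm has access to the true function $\sigma_\xi^2$.
\end{assumption}

Our first convergence result treats a random objective.

\begin{theorem}\label{thm:random}
Let Assumptions \ref{a1}--\ref{a4} hold in the scaled model. Let $f$ be drawn from the $d$-dimensional prior, and suppose that this prior has continuous paths on $\X$. Suppose that the unreduced model is used on an infinite set $\mathcal N$ of iterations, which is fixed in advance or determined by the algorithm's random numbers. Then $T_n\to f(x^*)$ almost surely.
\end{theorem}

\citet{mambo} select $m$, $n_i$ and $d_i$ at random without specifying a distribution. The condition on $\mathcal N$ holds, for example, if these choices and the embeddings are drawn independently at each iteration and give the unreduced model with a fixed positive probability. The set $\mathcal N$ may be arbitrarily sparse, but Examples \ref{ex:box} and \ref{ex:ties} show that it cannot be omitted.

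The guarantee in Theorem \ref{thm:random} comes from the unreduced iterations. For the aggregated iterations to give convergence by themselves, we use two more assumptions.

\begin{assumption}\label{a5}
Given the history and the sizes $n_1,\dots,n_m$, the partition is uniformly distributed. The quantities $\max_i n/n_i$ and $\max_i\|\Pi_i\|$ are bounded in probability as $n\to\infty$.
\end{assumption}
\begin{assumption}\label{a6}
Every submodel satisfies $f-\nu_i\in\HH_i$, and $\max_i\|f-\nu_i\|_{\HH_i}$ is bounded in probability as $n\to\infty$.
\end{assumption}

Assumption \ref{a5} makes the random division of the data precise. For fixed $m$ it covers equal sizes and independent uniform labels, together with Gaussian matrices or orthogonal projections. Assumption \ref{a6} is a substantial restriction: it requires $f$ to be a sufficiently regular function of each $\Pi_ix$. The two examples show that it cannot be omitted from the next theorem.

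\begin{theorem}\label{thm:fixed}
Let $f$ be fixed, and let Assumptions \ref{a1}--\ref{a6} hold in the unscaled model. If $\limsup_n s_n/n>0$, then $T_n\to f(x^*)$ almost surely.
\end{theorem}

The two theorems rest on the same observation. The returned value converges, so the improvement achieved by the next point tends to zero. If the limit exceeded $f(x^*)$, a fixed improvement would remain available at unsampled points, and EI would eventually prefer them. Lemma \ref{lem:means} supplies the limit, and is the only lemma needed for Theorem \ref{thm:random}. Theorem \ref{thm:fixed} also uses Theorem \ref{thm:bound} and Lemma \ref{lem:var}.

\begin{lemma}\label{lem:means}
Under Assumptions \ref{a1} and \ref{a2}, almost surely $\max_{j\le n}|e_{nj}|\to0$ and $T_n\to f_\infty:=\inf_{j\ge1}f(x_j)$.
\end{lemma}

\begin{lemma}\label{lem:var}
Under Assumptions \ref{a1} and \ref{a5}, $k_n(x_{n+1},x_{n+1})\to0$ in probability.
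\end{lemma}

\begin{remark}
By Lemma \ref{lem:means}, the true objective value at the returned point also converges to $f(x^*)$ in both theorems.
\end{remark}

Theorem \ref{thm:fixed} asks for more replication than Assumption \ref{a1}, and it is stated only for the unscaled model. Neither restriction can be removed, even without subsampling or embedding.

\begin{proposition}\label{prop:sharp}
Let $s_n=\lceil n^\alpha\rceil$, with $0<\alpha<1$ in the unscaled model or with any $\alpha>0$ in the scaled model. There is an instance with a fixed objective and $\sigma_\xi\equiv1$ that satisfies Assumptions \ref{a1}--\ref{a6}, uses the unreduced model at every iteration, and has $\lim_nT_n>f(x^*)$ with positive probability.
\end{proposition}

The construction exploits the upward bias of optionally stopped sample means; see \citet{shin} for this effect.

\section{Conclusions}\label{conclusion}
The convergence theorem for MamBO is false as printed. Its conclusion holds for GP sample paths if the unreduced model is used infinitely often, and for fixed objectives that the submodels can represent if replication is linear. In each case the proof compares EI at the selected point with EI at a better point, which removes the need for a density argument.

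Two questions remain. Our results do not cover runs in which every iteration discards directions that matter to $f$, and the examples show that such runs need a further source of exploration. Also, Proposition \ref{prop:sharp} uses a specially chosen kernel and allocation rule, so slower replication may suffice for particular kernels or for equal allocation.

\appendix

\section{Proof of Theorem \ref{thm:bound}}
Let $\lambda$ be a minimizer in \eqref{var} for submodel $i$. By \eqref{mean} and the reproducing property,
\[
m_i(x)-f(x)=-\Big\langle f-\nu_i,\;K_i(x,\cdot)-\sum_{j\in S_i}\lambda_jK_i(x_j,\cdot)\Big\rangle_{\HH_i}+\sum_{j\in S_i}\lambda_j\sigma_\xi(x_j)e_{nj}.
\]
Since $v_j=\sigma_\xi^2(x_j)$, the Cauchy--Schwarz inequality and \eqref{var} give
\[
|m_i(x)-f(x)|\le\sqrt{C_i(x,x)}\,\Big(\|f-\nu_i\|_{\HH_i}^2+\sum_{j\in S_i}e_{nj}^2\Big)^{1/2}.
\]
Multiply by $w_i$, sum over $i$, and apply the Cauchy--Schwarz inequality again. \qed

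\section{Proof of Lemma \ref{lem:means}}
Fix $\delta>0$. A union bound over the design points and over all possible replication counts gives
\[
\P\Big(\max_{j\le n}|e_{nj}|>\delta\Big)\le n\sum_{r\ge s_n}2e^{-r\delta^2/2}\le\frac{2ne^{-s_n\delta^2/2}}{1-e^{-\delta^2/2}}.
\]
This is summable by Assumption \ref{a1}, so the Borel--Cantelli lemma proves the first claim. The second follows from $|T_n-\min_{j\le n}f(x_j)|\le\sigma_0\max_{j\le n}|e_{nj}|$. \qed

\section{Proof of Theorem \ref{thm:random}}
Condition on the algorithm's random numbers, so that $\mathcal N$ is deterministic. Let $\mathcal F_n$ be the history when $x_{n+1}$ is chosen. For $n\in\mathcal N$, the surrogate is the conditional law of $f$ given $\mathcal F_n$. Indeed, each decision to sample or stop depends only on earlier outputs, so Gaussian conditioning applies one replicate at a time, and $M$ replicates at a point act as their average with noise variance $\sigma_\xi^2/M$. Hence
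\[
\EI_n(x)=\E[(T_n-f(x))^+\mid\mathcal F_n]
\]
for every $\mathcal F_n$-measurable point $x$, including $x_{n+1}$.

Fix $x\in\X$, and let $I_n$ be the indicator of $x\notin\{x_1,\dots,x_n\}$. Taking expectations in \eqref{search} gives, for $n\in\mathcal N$,
\begin{equation}\label{expect}
\E\big[I_n(T_n-f(x))^+\big]\le\E(T_n-f(x_{n+1}))^++\eta_n\le\E(T_n-f_\infty)^++\eta_n .
\end{equation}
The right side tends to zero by Lemma \ref{lem:means} and dominated convergence. A dominating variable is $2\sup_{\X}|f|+\sigma_0\sup_r|\bar Z_1(r)|$. It is integrable by \eqref{doob} and the classical fact that $\E\sup_\X|f|<\infty$ for a GP with continuous paths on a compact set \citep[Theorem 2.9]{azais}.

If $f(x)<f_\infty$, then $x$ is never sampled. The integrand on the left of \eqref{expect} therefore converges almost surely to $(f_\infty-f(x))^+$. Fatou's lemma gives $f_\infty\le f(x)$ almost surely. Applying this to a countable dense set of points $x$ and using continuity, we obtain $f_\infty=f(x^*)$ almost surely. Lemma \ref{lem:means} completes the proof. \qed

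\section{Proof of Lemma \ref{lem:var}}
Fix $A\ge1$, $h>0$ and a positive integer $q$. Let $E_n$ be the event that $n/n_i\le A$ and $\|\Pi_i\|\le A$ for all $i$. The covariances are uniformly continuous on bounded sets, so on $E_n$ we have
\[
\|K_i(x,\cdot)-K_i(x',\cdot)\|_{\HH_i}^2\le\omega_A(h)\qquad\text{whenever }\|x-x'\|\le h,
\]
where $\omega_A(h)$ is deterministic and tends to zero with $h$.

Divide $\X$ into $L$ Borel cells of diameter at most $h$. Call a cell \emph{crowded} at iteration $n$ if it contains at least $q$ of $x_1,\dots,x_n$. Over the whole run, $x_{n+1}$ falls outside the crowded cells at most $Lq$ times. It thus lies in a crowded cell with probability tending to one.

Condition on the history and on sizes satisfying $n_i\ge n/A$ for all $i$, so that $m\le A$. The number of points of $S_i$ in a given crowded cell is hypergeometric. Its mean is at least $q/A$ and its variance is at most its mean. By Chebyshev's inequality, it is below $q/(2A)$ with probability at most $4A/q$. Hence, except with probability at most $4A^2L/q$, every subset has at least $q/(2A)$ points in every crowded cell.

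When these events and $E_n$ all occur, take $\lambda$ in \eqref{var} to be the uniform probability vector on the points of $S_i$ in the cell of $x_{n+1}$. This gives $C_i(x_{n+1},x_{n+1})\le\omega_A(h)+2A\sigma_0^2/q$ for every $i$. Since $\sum_iw_i^2\le1$,
\[
\limsup_{n\to\infty}\P\Big(k_n(x_{n+1},x_{n+1})>\omega_A(h)+\frac{2A\sigma_0^2}{q}\Big)\le\limsup_{n\to\infty}\P(E_n^c)+\frac{4A^2L}{q}.
\]
Choose $A$ large, then $h$ small, and then $q$ large. \qed

\section{Proof of Theorem \ref{thm:fixed}}
Assumption \ref{a6} makes $f$ continuous, so a minimizer $x^*$ exists. We work along a deterministic subsequence on which $n/s_n$ is bounded. By \eqref{doob}, $\E\sum_{j\le n}e_{nj}^2\le4n/s_n$. Also $m\le\max_in/n_i$. Assumptions \ref{a5} and \ref{a6} then show that $B_n$ is bounded in probability.

Theorem \ref{thm:bound} and \eqref{ei} give, for every $x$,
\begin{equation}\label{sandwich}
\Phi(-B_n)\,(T_n-f(x))^+\le\EI_n(x)\le(T_n-f(x))^++(B_n+1)\sqrt{k_n(x,x)}.
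\end{equation}
For the lower bound, restrict the expectation to $G\le-B_n$. For the upper bound, use $\E|G|\le1$.

On the event $f_\infty>f(x^*)$, the point $x^*$ is never sampled. There, \eqref{search} and \eqref{sandwich} yield
\[
(T_n-f(x^*))^+\le\frac{(T_n-f_\infty)^++(B_n+1)\sqrt{k_n(x_{n+1},x_{n+1})}+\eta_n}{\Phi(-B_n)} .
\]
The right side tends to zero in probability by Lemmas \ref{lem:means} and \ref{lem:var}. The left side tends almost surely to $f_\infty-f(x^*)$, which is positive on this event. The event therefore has probability zero, and Lemma \ref{lem:means} gives almost sure convergence of the whole sequence $T_n$ to $f(x^*)$. \qed

\section{Proof of Proposition \ref{prop:sharp}}
\subsection{Construction}
Put $p=\gamma=(1-\alpha)/6$ in the unscaled model, and $p=\alpha/2$, $\gamma=1/4$ in the scaled model. Let $a_j=j^{-p}$, $c_j=j^{-1/2-\gamma}$ and $\X=\{0,2\}\cup\{1/j:j\ge1\}$. For independent standard normal variables $G_0,G_1,\dots$ and a constant $\kappa\ge0$, take the prior
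\[
F(0)=0,\qquad F(1/j)=a_jG_j,\qquad F(2)=\kappa+G_0+\sum_{j\ge1}c_jG_j .
\]
Its mean and covariance are continuous, and remain so if $F$ is interpolated linearly on $[0,2]$ and held constant beyond each endpoint. Let $f(2)=-1$ and $f=0$ elsewhere on $\X$. Then $f-\nu=-(1+\kappa)\operatorname{Cov}(G_0,F(\cdot))$ belongs to the RKHS.

Start from $x_1=1$. At iteration $n$, replicate each design point other than $2$ until it has at least $s_n$ replicates and a nonnegative sample mean. This takes finitely many replicates almost surely, because a centered Gaussian random walk is nonnegative infinitely often. The point $2$, if sampled, receives $s_n$ replicates. Assumptions \ref{a1}--\ref{a6} hold.

\subsection{Failure to sample the minimizer}
Define the following variables from the noise alone, so that they do not depend on $\kappa$:
\[
R_{nj}=\min\{r\ge s_n:\bar Z_j(r)\ge0\},\qquad Y_{nj}=\bar Z_j(R_{nj}),
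\]
\[
\tau_n=\min_{j\le n}Y_{nj},\qquad D_n=\sum_{j\le n}\frac{c_ja_jY_{nj}}{a_j^2+v_{nj}} .
\]
Here $v_{nj}=1$ in the unscaled model and $v_{nj}=1/R_{nj}$ in the scaled model.

Suppose the design so far is $1,1/2,\dots,1/n$. Then $T_n=\tau_n\ge0$, and the surrogate agrees with the prior at the unsampled points other than $2$. EI increases strictly with the variance, so $1/(n+1)$ is the unique best of these points, with EI at least $a_{n+1}/\sqrt{2\pi}$. At $2$ the surrogate has mean $\kappa+D_n$ and variance at most $V=1+\sum_jc_j^2$. By induction, $2$ is never sampled if
\begin{equation}\label{avoid}
\E_G\big(\tau_n-D_n-\kappa+\sqrt V\,G\big)^+<a_{n+1}/\sqrt{2\pi}
\end{equation}
holds for every $n\ge1$.

The events $\{\bar Z_j(s_n)\ge s_n^{-1/2}\}$, $n/2<j\le n$, are independent and have probability $\Phi(-1)>0.15$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely at least $n/20$ of them occur for all large $n$. For each such $j$ we have $Y_{nj}\ge s_n^{-1/2}$, $c_j\ge n^{-1/2-\gamma}$, and
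\[
\frac{a_j}{a_j^2+v_{nj}}\ge
\begin{cases}
n^{-p}/2&\text{in the unscaled model},\\
(n/2)^{\alpha/2}/2&\text{in the scaled model, since }v_{nj}\le n^{-\alpha}\le a_j^2 .
\end{cases}
\]
In either case the $j$th term of $D_n$ is at least a positive constant times $n^{\gamma-1}$. All terms are nonnegative, so $D_n\ge cn^\gamma$ for some $c>0$ and all large $n$. Also $0\le\tau_n\le Y_{n1}\to0$.

For $\kappa=0$, the left side of \eqref{avoid} therefore decays faster than any power of $n$, and \eqref{avoid} fails for at most finitely many $n$. For each $n$ the left side decreases to zero as $\kappa\to\infty$. Hence \eqref{avoid} holds for all $n$ once $\kappa$ exceeds an almost surely finite threshold. Choose a deterministic $\kappa$ that exceeds this threshold with positive probability. On that event $T_n\to0$, whereas $f(x^*)=-1$. \qed

\end{document}
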